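# Sequential Prediction of Individual Sequences in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study on-line prediction with $N$ experts when the outcomes lie in a metric space of diameter 1 and the loss is the distance between prediction and outcome. Haussler, Kivinen, and Warmuth showed, by a one-dimensional argument, that the optimal loss bound for binary outcomes remains valid on the interval $[0,1]$. We show that the triangle inequality alone suffices. If the best expert loses at most $K$, then regret $\sqrt{K\ln N}+\frac12\log_2N$ is achievable deterministically in every convex subset of a normed space, and in expectation in every metric space. The corresponding bound for general bounded losses is $\sqrt{2K\ln N}+\ln N$. Moreover, the minimax regret is $1+o(1)$ times its binary value as soon as either $N$ or $K$ is large, uniformly over all spaces. We also determine all achievable bounds that charge an expert a function of its error at each trial. They are the same in every convex space, and they improve on the Vee Algorithm even on the interval. For the loss $d^\alpha$, this independence of the geometry holds exactly when $\alpha\le1$.**

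***Index Terms*— Expert advice, metric spaces, minimax regret, on-line learning, worst case loss bounds.**

## I. Introduction

SUPPOSE that you have to forecast, one after another, the points $y_1,\dots,y_\ell$ of a sequence in a metric space $(Y,d)$ of diameter 1. The points may be locations, rankings, strings, or probability distributions. At each *trial* $t$ you first hear the predictions of $N$ *experts*. You then name a point $\hat y_t$, and when the *outcome* $y_t$ arrives you pay $d(y_t,\hat y_t)$. Nature may choose the outcomes and the experts' predictions in any way. Your *regret* is the amount by which your total loss exceeds that of the best expert.

Two classical bounds frame this problem. Suppose that some expert loses at most $K$. If you use only the fact that the losses lie in $[0,1]$, then exponential weighting with learning rate $\eta$ [8], [13] gives expected total loss at most

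$$\frac{\ln N+\eta K}{1-e^{-\eta}}.\tag{1.1}$$

If $Y$ has only two points, Vovk's algorithm [19] gives the smaller bound

$$\frac{\ln N+\eta K}{2\ln\frac{2}{1+e^{-\eta}}}.\tag{1.2}$$

In each setting the pair of coefficients is optimal [20]. After $\eta$ is tuned, the regret bounds are $\sqrt{2K\ln N}+\ln N$ [8] and $\sqrt{K\ln N}+\frac12\log_2N$ [4], respectively. The two minimax problems are studied further in [2] and [7].

Haussler, Kivinen, and Warmuth [9] found that (1.2) does not require binary outcomes: their Vee Algorithm achieves it for $Y=[0,1]$. (They report that Vovk obtained this independently.) Each possible outcome confines the prediction to an interval, any two of these intervals meet, and therefore all of them do. The last step fails already for three discs in the plane. This raises a question that seems not to have been considered. Is (1.2) a property of the line, or is it a property of distance? One might expect the optimal bound to drift from (1.2) towards (1.1) as the dimension grows. For the squared distance the optimal constant does deteriorate in this way, by a factor of 4 (Section IV-A).

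We show that for the distance itself there is no drift. The bound (1.2) holds in every metric space, for a learner that may either randomize or form averages. It follows from a stronger bound that cannot be improved in any space that admits averages. One consequence, which seems to be new even for the interval, is that $K$ in the regret bound $\sqrt{K\ln N}+\frac12\log_2N$ can be replaced by the sum of the expert's *squared* errors.

Bounds of this kind are tight only for large $N$. By a second algorithm we show that for every fixed $N$, too, the leading term of the minimax regret is the same in all spaces. Thus, given a bound on the loss of the best expert, predicting a point of any metric space is asymptotically no harder than predicting a bit.

Our main tool is a substitute for Jensen's inequality for concave functions of distance. If $F$ is increasing and concave, $F(0)=0$, and $F'$ is convex, then every finitely supported random point $X$ of a normed space has a center $b$ with

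$$F(\|y-b\|)\le 2\,\mathrm E\big[F(\|y-X\|/2)\big]\qquad\text{for all }y.$$

The center is an average in which points far from the others are discounted.

Apart from [9], the closest earlier work is that of Brânzei and Peres [3] on the discrete metric, that is, on multiclass prediction. They found the exact minimax loss for $K=0$ and obtained the binary leading term for $K=o(\log N)$. Paris [14], [15] extended exponentially weighted averaging to metric spaces under curvature assumptions. For a general metric or norm, we know of no earlier bound in terms of $N$ and $K$ better than those for arbitrary bounded losses. Regret bounds in terms of an expert's squared losses were given for arbitrary bounded losses by Cesa-Bianchi, Mansour, and Stoltz [5]. In that setting the leading constant cannot be less than $\sqrt2$.

Several of our techniques have precedents. Our reweighting resembles Weiszfeld's iteration for the geometric median [21], and a third-order condition opposite to ours appears in Schötz's work on transformed means [17]. Our second algorithm uses a guess of the coming losses, as in [16], together with a smoothed potential, as in [1], [10], and [12]. The lower bounds use random experts in the manner of [4] and [20].

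Section II sets up the problem, and Section III-A states the main results. Section III-B gives the first algorithm, Section III-C the lower bounds, and Section III-D the algorithm for fixed $N$. Section IV treats powers of the distance and unbounded spaces.

## II. On-Line Prediction and Loss Bounds in a Metric Space

A *trial sequence* is $S=((\boldsymbol x_1,y_1),\dots,(\boldsymbol x_\ell,y_\ell))$, where $\boldsymbol x_t=(x_{t,1},\dots,x_{t,N})\in Y^N$ and $y_t\in Y$. An algorithm $A$ chooses $\hat y_t\in Y$ knowing $\boldsymbol x_t$ and the earlier trials. The loss function is $f(d(y,\hat y))$ for a nondecreasing $f$. The main case is the *distance loss* $f(s)=s$. We write

$$\mathrm{Loss}(A,S)=\sum_{t}f(d(y_t,\hat y_t)),\qquad \mathrm{Loss}(\mathcal E_i,S)=\sum_{t}f(d(y_t,x_{t,i})).$$

The regret is $\mathrm{Loss}(A,S)-\min_i\mathrm{Loss}(\mathcal E_i,S)$. We say that $Y$ has *diameter 1* if the largest distance in $Y$ exists and equals 1.

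Following Doss [6], we call $b\in Y$ a *mean* of $x_1,\dots,x_N$ for a probability vector $\boldsymbol p$ if

$$d(y,b)\le\sum_ip_i\,d(y,x_i)\qquad\text{for all }y\in Y.\tag{2.1}$$

We call $Y$ *convex* if means always exist.

*Example 2.1:* A convex subset of a normed space is convex, with $b=\sum_ip_ix_i$. This covers probability distributions under the total variation or the earth mover's distance, and density matrices under the trace distance. Complete spaces of global nonpositive curvature, such as metric trees, are convex by Jensen's inequality for barycenters [18]. □

For the distance loss, a deterministic learner cannot do without convexity. Suppose that $Y$ is compact and that $x_1,\dots,x_N$ have no mean for some $\boldsymbol p$. By compactness there is a $\delta>0$ such that every $b$ violates (2.1) by at least $\delta$ for some $y$. If expert $i$ always predicts $x_i$, Nature can then force regret $\delta\ell$.

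A randomized learner needs no assumption. Our algorithms compute a probability vector $\boldsymbol p_t$, and the proofs in Section III bound the sum of the quantities $\sum_ip_{t,i}\,d(y_t,x_{t,i})$. Their upper bounds for the distance loss therefore hold in every metric space of diameter at most 1, in expectation, if the learner follows expert $i$ with probability $p_{t,i}$.

Let $c>0$, and let $\phi:[0,1]\to[0,\infty]$ satisfy $\phi(0)=0$. We call the pair $(c,\phi)$ *achievable* if for every $N$ there is an algorithm $A$ such that

$$\mathrm{Loss}(A,S)\le c\ln N+\sum_{t}\phi(d(y_t,x_{t,i}))\tag{2.2}$$

for all $S$ and $i$. The bounds (1.1) and (1.2) have this form with a linear $\phi$.

We use three minimax quantities for the distance loss. Let $V_Y(N,K)$ be the minimax regret over trial sequences of arbitrary length on which some expert loses at most $K$. Let $V_{\rm bin}(N,K)$ be the same quantity when the outcomes and the experts' predictions lie in $\{0,1\}$ and the learner predicts in $[0,1]$. Finally, let $V_{\rm abs}(N,\ell)$ be the minimax regret studied in [4] and [9], with $\ell$ trials, binary outcomes, and all predictions in $[0,1]$.

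## III. Metric Loss Functions

### A. Main Results

Call a continuous function $f:[0,\infty)\to[0,\infty)$ *admissible* if $f(0)=0$ and, on $(0,\infty)$, the derivative $f'$ exists and is positive, nonincreasing, and convex. Examples are $s^\alpha$ for $0<\alpha\le1$, $\ln(1+s)$, and $1-e^{-s}$.

*Theorem 3.1:* Let $Y$ be a convex space of diameter 1, and let $f$ be admissible. Then $(c,\phi)$ is achievable if and only if

$$1+e^{-\phi(s)/c}\le2e^{-f(s/2)/c}\qquad\text{for all }0\le s\le1.\tag{3.1}$$

The space does not appear in (3.1). For the distance loss, the condition says that $c\ge c_0$ and $\phi\ge\phi_c$, where

$$c_0=\frac1{2\ln2},\qquad \phi_c(s)=-c\ln\big(2e^{-s/(2c)}-1\big).\tag{3.2}$$

*Corollary 3.2:* Consider the distance loss in a convex space of diameter 1.

1) The bound (1.2) is achievable for every $\eta>0$.
2) For all $N\ge2$ and $Q\ge0$ there is an algorithm $A$ such that
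$$\mathrm{Loss}(A,S)\le\mathrm{Loss}(\mathcal E_i,S)+\sqrt{Q\ln N}+\tfrac12\log_2N$$
whenever $\sum_td(y_t,x_{t,i})^2\le Q$.

Since $d^2\le d$, Part 2) gives $V_Y(N,K)\le\sqrt{K\ln N}+\frac12\log_2N$. The next theorem compares the minimax regrets themselves.

*Theorem 3.3:* For every $\delta>0$ there is an $n_0$ such that

$$V_{\rm bin}(N,K)\le V_Y(N,K)\le(1+\delta)V_{\rm bin}(N,K)\tag{3.3}$$

for all convex spaces $Y$ of diameter 1 and all $N\ge2$ and $K\ge0$ with $N+K\ge n_0$. Further, for fixed $N$ and $K\to\infty$,

$$V_Y(N,K)=V_{\rm abs}(N,\lfloor2K\rfloor)+O(K^{1/3}),\tag{3.4}$$

where the implied constant depends only on $N$.

The main term in (3.4) is of order $\sqrt K$.

*Example 3.4:* Let $\beta=e^{-\eta}$, and let

$$c=\Big(2\ln\frac2{1+\beta}\Big)^{-1}.\tag{3.5}$$

As $\eta$ ranges over $(0,\infty)$, $c$ ranges over $(c_0,\infty)$. The derivative $\phi_c'(s)=1/(2-e^{s/(2c)})$ is at least 1 and strictly increasing, and $\phi_c(1)=c\eta$. Hence $\phi_c(s)<c\eta s$ for $0<s<1$. The Vee Algorithm achieves $\phi(s)=c\eta s$, so Theorem 3.1 improves its bound whenever the expert makes an error strictly between 0 and 1.

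This also identifies the permissible weight updates. For binary outcomes, the weight of an expert with error $s$ may be multiplied by any factor between $\beta^s$ and $1-(1-\beta)s$ [4]. It is observed in [9, Sec. IV-B] that the larger factor fails for outcomes in $[0,1]$. The exact limit is

$$e^{-\phi_c(s)/c}=2\Big(\frac{1+\beta}2\Big)^s-1,$$

which lies strictly between the two for $0<s<1$. □

### B. The Algorithm and the Upper Bound

We begin with an inequality for a single triangle.

*Lemma 3.5:* Let $F$ be admissible. Let $a,\rho\ge0$ and $m>0$, and assume that each of these three numbers is at most the sum of the other two. Then

$$2F(a/2)\ge F(\rho)+\frac{F(m)}m(a-\rho).\tag{3.6}$$

*Proof:* The left-hand side is concave in $a$ and the right-hand side is affine. It therefore suffices to check the endpoints of the range $|\rho-m|\le a\le\rho+m$.

For $a=\rho+m$, the claim is

$$2F((\rho+m)/2)\ge F(\rho)+F(m),\tag{3.7}$$

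which holds by concavity. For $a=\rho-m\ge0$, the subadditivity of $F$ gives $2F(a/2)\ge F(a)\ge F(\rho)-F(m)$, as required.

For $a=m-\rho>0$, the right-hand side of (3.6) is $F(\rho)+F(m)-2\rho F(m)/m$. By (3.7), it suffices to prove $G(\rho)\le\rho F(m)/m$, where

$$G(r)=F\Big(\frac{m+r}2\Big)-F\Big(\frac{m-r}2\Big),\qquad0\le r\le m.$$

Since $F'$ is convex, $G'(r)=\frac12\big(F'(\frac{m+r}2)+F'(\frac{m-r}2)\big)$ is nondecreasing. Thus $G$ is convex. As $G(0)=0$ and $G(m)=F(m)$, the claim follows. □

We now choose the prediction so that the last term of (3.6) averages to zero for all outcomes at once. This replaces the intersection property of intervals.

*Lemma 3.6:* Let $F$ be admissible, let $x_1,\dots,x_N$ be points of any metric space $Y$, and let $\boldsymbol v$ be a probability vector. There is a probability vector $\boldsymbol p$, depending only on $F$, $\boldsymbol v$, and the distances $d(x_i,x_j)$, such that

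$$F\Big(\sum_ip_i\,d(y,x_i)\Big)\le2\sum_iv_iF\big(d(y,x_i)/2\big)\qquad\text{for all }y\in Y.\tag{3.8}$$

*Proof:* Assume first that $F'(0+)$ is finite. Then $h(m)=F(m)/m$ extends to a positive continuous function on $[0,\infty)$. By Brouwer's theorem there is a probability vector $\boldsymbol p$ with

$$p_i=\frac{v_ih(m_i)}{\sum_kv_kh(m_k)},\qquad\text{where }m_i=\sum_jp_j\,d(x_i,x_j).\tag{3.9}$$

Fix $y$, and put $a_i=d(y,x_i)$ and $\rho=\sum_jp_ja_j$. The numbers $a_i$, $d(x_i,x_j)$, $a_j$ satisfy all three triangle inequalities. Averaging over $j$ with weights $p_j$ shows that $a_i$, $m_i$, $\rho$ do as well. Hence

$$2F(a_i/2)\ge F(\rho)+h(m_i)(a_i-\rho).$$

For $m_i>0$ this is Lemma 3.5. For $m_i=0$ we have $a_i=\rho$, and it follows from subadditivity. Multiply by $v_i$ and sum over $i$. By (3.9), the sum of the last terms is a multiple of $\sum_ip_i(a_i-\rho)=0$. This proves (3.8).

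For general $F$, apply this case to the admissible functions $F(s+\varepsilon)-F(\varepsilon)$, and take a limit point of the resulting vectors as $\varepsilon\to0$. □

If $f$ is admissible, then so is $F=1-e^{-f/c}$. Indeed, $F'=(f'/c)\,e^{-f/c}$ is a product of two positive nonincreasing convex functions, and such a product has the same three properties.

*Algorithm 3.7 (The Triangle Algorithm):* Let $(c,\phi)$ satisfy (3.1), and let $F=1-e^{-f/c}$.

*Initialization:* Set $w_{1,i}=1$ for all $i$.

*Prediction:* Let $W_t=\sum_iw_{t,i}$ and $v_{t,i}=w_{t,i}/W_t$. Obtain $\boldsymbol p_t$ by applying Lemma 3.6 to $\boldsymbol x_t$ and $\boldsymbol v_t$. Predict with a mean of $\boldsymbol x_t$ for $\boldsymbol p_t$. (If $W_t=0$, predict arbitrarily.)

*Update:* Set $w_{t+1,i}=w_{t,i}\exp(-\phi(d(y_t,x_{t,i}))/c)$.

*Proof of Theorem 3.1, sufficiency:* If all the weights vanish, the right-hand side of (2.2) is infinite for every $i$. Otherwise let $a_{t,i}=d(y_t,x_{t,i})$ and $\rho_t=\sum_ip_{t,i}a_{t,i}$. Condition (3.1) says that $e^{-\phi(s)/c}\le1-2F(s/2)$. By (3.8),

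$$\frac{W_{t+1}}{W_t}\le1-2\sum_iv_{t,i}F(a_{t,i}/2)\le1-F(\rho_t)=e^{-f(\rho_t)/c}.$$

Since $d(y_t,\hat y_t)\le\rho_t$, we get for every $i$

$$\mathrm{Loss}(A,S)\le\sum_tf(\rho_t)\le c\ln\frac{W_1}{W_{\ell+1}}\le c\ln\frac N{w_{\ell+1,i}}=c\ln N+\sum_t\phi(a_{t,i}).\qquad\square$$

*Proof of Corollary 3.2:* Part 1) follows from Example 3.4. For Part 2), Lemma A.1 in the Appendix gives

$$\phi_c(s)\le s+\frac{s^2}{4(c-c_0)}\qquad\text{for }c>c_0.\tag{3.10}$$

The loss of the algorithm therefore exceeds that of expert $i$ by at most $c\ln N+Q/(4(c-c_0))$. If $Q>0$, take $c=c_0+\frac12\sqrt{Q/\ln N}$. If $Q=0$, use $(c_0,\phi_{c_0})$ directly. □

*Example 3.8:* For the distance loss, (3.9) can be solved by iteration. Here $h(m)=\int_0^{1/c}e^{-\theta m}d\theta$, so $-(\ln h)'(m)$ is the mean of a nonincreasing density on $[0,1/c]$ and lies in $[0,1/(2c)]$. If $\boldsymbol p$ moves by $\delta$ in the 1-norm, each $m_i$ moves by at most $\delta/2$, and each $\ln h(m_i)$ by at most $\delta/(4c)$. Normalized exponentiation is 1-Lipschitz from the maximum norm to the 1-norm. Hence the right-hand side of (3.9) is a contraction with factor $1/(4c)<0.35$.

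Accuracy $\delta$ thus costs $O(N^2\log(1/\delta))$ operations once the pairwise distances are known. It adds at most $\delta$ to the loss bound for the trial and does not affect the weights. □

### C. Lower Bounds

The first lemma is stated generally enough to serve in Section IV as well.

*Lemma 3.9:* Let $x^1,\dots,x^M$ and $y^1,\dots,y^M$, with $M\ge2$, be points such that $d(y^k,x^k)=s_0$ for all $k$ and $d(y^k,x^j)=s_1$ for $j\ne k$. Assume that every prediction has loss at least $\gamma$ for one of the outcomes $y^k$. If $(c,\phi)$ is achievable, then

$$\frac1Me^{-\phi(s_0)/c}+\frac{M-1}Me^{-\phi(s_1)/c}\le e^{-\gamma/c}.\tag{3.11}$$

*Proof:* Fix $0\le k\le\ell$. A uniformly random string in $\{1,\dots,M\}^\ell$ differs from a given string in exactly $k$ places with probability $\pi_k=\binom\ell k(M-1)^kM^{-\ell}$. Let $N=\lceil(1+\ell\ln M)/\pi_k\rceil$. Then $M^\ell(1-\pi_k)^N<1$, so there are $N$ strings such that every string differs from one of them in exactly $k$ places.

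Let the experts predict the points $x^j$ according to these strings. At each trial, let Nature choose an outcome among $y^1,\dots,y^M$ that costs the learner at least $\gamma$. Then (2.2) gives

$$\ell\gamma\le c\ln N+(\ell-k)\phi(s_0)+k\phi(s_1),$$

with $0\cdot\infty=0$. Writing $\beta_j=e^{-\phi(s_j)/c}$, we obtain

$$\pi_k\beta_0^{\ell-k}\beta_1^k\le(2+\ell\ln M)e^{-\ell\gamma/c}.$$

Sum over $k$, take $\ell$th roots, and let $\ell\to\infty$. □

*Proof of Theorem 3.1, necessity:* Let $d(z_0,z_1)=1$, and let $z_s$ be a mean of $z_0,z_1$ for $(1-s,s)$. Then $d(z_0,z_s)\le s$ and $d(z_1,z_s)\le1-s$, so $d(z_0,z_s)=s$. Every prediction is at distance at least $s/2$ from $z_0$ or from $z_s$. Apply Lemma 3.9 with $x^1=y^1=z_0$, $x^2=y^2=z_s$, and $\gamma=f(s/2)$. □

The same two points give the first inequality in (3.3). Identify the bits 0 and 1 with $z_0$ and $z_1$, and replace a prediction $\hat y\in Y$ by the number $d(z_0,\hat y)$. The loss is unchanged for outcome 0. It does not increase for outcome 1, because $1-d(z_0,\hat y)\le d(z_1,\hat y)$.

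We next prove the second inequality for large $N$. Define

$$B(\lambda,K)=\inf_{c>c_0}\big\{c\lambda+(\phi_c(1)-1)K\big\}.$$

By Theorem 3.1 and Example 3.4, $V_Y(N,K)\le B(\ln N,K)$. As an infimum of linear functions with nonnegative coefficients, $B$ is concave and nondecreasing. By (3.10),

$$c_0\lambda=B(\lambda,0)\le B(\lambda,K)\le c_0\lambda+\sqrt{K\lambda}.\tag{3.12}$$

The asymptotic tightness of the binary bound is known in several forms [4], [7], [19]. We need it for the regret and uniformly in $K$, so we include a proof.

*Lemma 3.10:* As $N\to\infty$, we have $V_{\rm bin}(N,K)\ge(1-o(1))B(\ln N,K)$ uniformly in $K\ge0$.

*Proof:* Put $\lambda=\ln N$. Experts that enumerate all binary strings of length $\lfloor\log_2N\rfloor$ force regret $\frac12\lfloor\log_2N\rfloor$ while one of them loses nothing. By (3.12), this settles the case $K<2$.

Now let $k=\lfloor K\rfloor\ge2$, and let all outcomes and all experts' predictions be independent fair bits. Let $\tau_i$ be the trial at which expert $i$ makes its $k$th mistake. The $\tau_i$ are independent and have mean $2k$. Nature stops after trial $\tau=\max_i\tau_i$, when the best expert has lost exactly $k$. Each trial costs the learner $1/2$ in conditional expectation, so $V_{\rm bin}(N,K)\ge\mathrm E[\tau]/2-k$.

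For an integer $n$, let $P$ be the probability that $\tau_i>n$ for some $i<N$. We use $\tau\ge n+1$ on this event and $\tau\ge\tau_N$ on its complement. By independence,

$$V_{\rm bin}(N,K)\ge P\cdot\Big(\frac{n+1}2-k\Big).\tag{3.13}$$

Fix $0<\delta<1$, and put $j=k-1$, $\lambda'=(1-\delta)\lambda$, and $n=\lfloor2j+2B(\lambda',j)\rfloor$. With $c$ as in (3.5), we have $n\le2c(\lambda'+\eta j)$. That is,

$$n\ln\frac2{1+e^{-\eta}}-\eta j\le\lambda'\qquad\text{for all }\eta>0.$$

Since $n\ge2j$, the supremum of the left-hand side is $nD(j/n)$, where $D(\theta)=\ln2+\theta\ln\theta+(1-\theta)\ln(1-\theta)$.

Zubkov and Serov [22] prove that for $1\le j\le n/2$, the probability of at most $j$ heads in $n$ fair tosses is at least $\Phi(-\sqrt{2nD(j/n)})$. Here $\Phi$ is the standard normal distribution function. Thus

$$\Pr[\tau_i>n]\ge\Phi(-\sqrt{2\lambda'})=N^{-1+\delta-o(1)},$$

and $P\to1$ uniformly in $K$.

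Finally, $K-j<2$, so concavity and (3.12) give $B(\lambda,K)-B(\lambda,j)\le\sqrt{2\lambda}$. Hence

$$\frac{n+1}2-k\ge B(\lambda',j)-1\ge(1-\delta)B(\lambda,j)-1\ge(1-\delta)B(\lambda,K)-\sqrt{2\lambda}-1.$$

As $B(\lambda,K)\ge c_0\lambda$ and $\delta$ is arbitrary, the lemma follows from (3.13). □

### D. A Fixed Number of Experts

For fixed $N$ we need a different potential. We take the value function of the binary game, smooth it, and let the clock of that game run at about twice the rate of the learner's loss. In this subsection $C$ denotes constants that depend only on $N$, and $K$ is large in terms of $N$.

Let $Z=[-\frac12,\frac12]^N$ and $\mathbf 1=(1,\dots,1)$. For $\boldsymbol r\in\boldsymbol R^N$ define

$$u_0(\boldsymbol r)=\max_ir_i,\qquad u_{n+1}(\boldsymbol r)=\max_{\boldsymbol z\in Z}\frac{u_n(\boldsymbol r+\boldsymbol z)+u_n(\boldsymbol r-\boldsymbol z)}2.\tag{3.14}$$

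By induction, $u_n$ is convex and nondecreasing, and $u_n(\boldsymbol r+s\mathbf 1)=u_n(\boldsymbol r)+s$. It is therefore 1-Lipschitz in the maximum norm, and $0\le u_{n+1}-u_n\le\frac12$. By convexity, the maximum in (3.14) is attained at a vertex of $Z$.

This is the minimax recursion of [4], and $u_n(\mathbf 0)=V_{\rm abs}(N,n)$. Indeed, if the experts predict $\frac12\mathbf 1+\boldsymbol z$ and the learner predicts $\frac12+\zeta$, the vector of regrets changes by $\pm(\boldsymbol z-\zeta\mathbf 1)$. The two continuation values $u_n(\boldsymbol r\pm\boldsymbol z)\mp\zeta$ can be equalized with $|\zeta|\le\frac12$.

Also, $u_n(\mathbf 0)$ is the largest expected maximal coordinate of a sum $\sum_{t\le n}\pm\boldsymbol z_t$ with fair signs and adaptively chosen $\boldsymbol z_t\in Z$. Each coordinate has variance at most $n/4$, so $u_n(\mathbf 0)\le N\sqrt n/2$. A constant vertex with two opposite coordinates gives $u_n(\mathbf 0)=\Omega(\sqrt n)$ for $N\ge2$. Applying the recursion $n$ times to the inequality $u_k\le u_0+u_k(\mathbf 0)$, we get

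$$0\le u_{n+k}(\mathbf 0)-u_n(\mathbf 0)\le N\sqrt k/2.\tag{3.15}$$

*Lemma 3.11:* For $n=\lfloor2K-K^{2/3}\rfloor$ we have $V_{\rm bin}(N,K)\ge u_n(\mathbf 0)-1$.

*Proof:* Let Nature play $n$ trials with fair outcomes, choosing the experts' predictions from the maximizing vertices in (3.14). Every algorithm then has expected regret $u_n(\mathbf 0)$. The loss of the first expert is binomial with mean $n/2$. By Hoeffding's inequality, it exceeds $K$ with probability at most $\exp(-K^{1/3}/4)$. The regret never exceeds $2K$, so this event contributes at most 1 to the expectation. □

*Lemma 3.12:* For $T=\lceil2K+3NK^{2/3}\rceil$ we have $V_Y(N,K)\le u_T(\mathbf 0)+CK^{1/3}$.

*Proof:* Let $\varepsilon=K^{-1/3}$, and assume $N\varepsilon\le1$. Extend $u_\tau$ to real $\tau\ge0$ by linear interpolation, and put

$$g_\tau(\boldsymbol r)=\mathrm E[u_\tau(\boldsymbol r+\boldsymbol\xi/\varepsilon)],$$

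where the $\xi_i$ are independent with the logistic density $\kappa(s)=1/(4\cosh^2(s/2))$. Then $g_\tau$ is smooth and convex, its gradient is a probability vector, and

$$\max_ir_i\le g_\tau(\boldsymbol r)\le u_\tau(\boldsymbol r)+C/\varepsilon.\tag{3.16}$$

We have $|\kappa'|\le\kappa$ and $|\kappa''|\le\kappa$. Since $\partial_ig_\tau$ is the convolution of the nonnegative function $\partial_iu_\tau$ with the density of $\boldsymbol\xi/\varepsilon$, differentiating that density gives

$$|\partial_j\partial_ig_\tau|\le\varepsilon\,\partial_ig_\tau,\qquad|\partial_k\partial_j\partial_ig_\tau|\le\varepsilon^2\partial_ig_\tau.\tag{3.17}$$

In the same way, $|u_\tau-u_\sigma|\le|\tau-\sigma|/2$ gives

$$|\partial_j\partial_ig_\tau-\partial_j\partial_ig_\sigma|\le\varepsilon^2|\tau-\sigma|/2.\tag{3.18}$$

The algorithm keeps a vector $\boldsymbol r$ and a clock $\tau$, initially $\mathbf 0$ and $T$. Assume for now that $\tau\ge2$. Given the experts' predictions $x_1,\dots,x_N$, it computes

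$$\boldsymbol v=\nabla g_\tau(\boldsymbol r),\quad H=\nabla^2g_\tau(\boldsymbol r),\quad m_i=\sum_jv_j\,d(x_i,x_j),\quad\boldsymbol p=\boldsymbol v-\tfrac12H\boldsymbol m.$$

We have $H\mathbf 1=\mathbf 0$, and $|(H\boldsymbol m)_i|\le N\varepsilon v_i$ by (3.17). Hence $\boldsymbol p$ is a probability vector, and the algorithm predicts with a mean for $\boldsymbol p$.

After the outcome $y$, put $a_i=d(y,x_i)$, $\mu=\boldsymbol v\cdot\boldsymbol a$, and $\rho=\boldsymbol p\cdot\boldsymbol a$. The learner loses at most $\rho$. Since $p_i\ge(1-N\varepsilon/2)v_i$, we have $\mu\le(1+N\varepsilon)\rho$. The new state is

$$\boldsymbol r'=\boldsymbol r+\rho\mathbf 1-\boldsymbol a,\qquad\tau'=\tau-2\mu.$$

We first estimate the effect of moving $\boldsymbol r$. By (3.17), $\partial_ig_\tau\le e^{N\varepsilon}v_i$ on the segment from $\boldsymbol r$ to $\boldsymbol r-\boldsymbol a$. The third derivative in the direction $\boldsymbol a$ is therefore at most $eN^2\varepsilon^2\mu$ in absolute value on that segment. Taylor's formula yields

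$$g_\tau(\boldsymbol r')-g_\tau(\boldsymbol r)\le\rho-\mu+\tfrac12\boldsymbol a^{\mathsf T}H\boldsymbol a+C\varepsilon^2\mu=\tfrac12\boldsymbol a^{\mathsf T}H(\boldsymbol a-\boldsymbol m)+C\varepsilon^2\mu.$$

The metric enters at this point. Averaging $|a_i-d(x_i,x_j)|\le a_j$ over $j$ gives $|a_i-m_i|\le\mu$, so $\boldsymbol a-\boldsymbol m\in2\mu Z$. Also $\boldsymbol a-\frac12\mathbf 1\in Z$. Let $q$ be the maximum of $\frac12\boldsymbol z^{\mathsf T}H\boldsymbol z$ over $Z$, and fix a maximizer $\boldsymbol z$. As $H$ is positive semidefinite and $H\mathbf 1=\mathbf 0$, the Cauchy–Schwarz inequality gives

$$g_\tau(\boldsymbol r')-g_\tau(\boldsymbol r)\le2\mu q+C\varepsilon^2\mu.\tag{3.19}$$

Next we move the clock. For a noninteger $\sigma\in[\tau',\tau]$ and $n=\lfloor\sigma\rfloor$, (3.14) implies

$$\frac{\partial g_\sigma(\boldsymbol r')}{\partial\sigma}=g_{n+1}(\boldsymbol r')-g_n(\boldsymbol r')\ge\frac{g_n(\boldsymbol r'+\boldsymbol z)+g_n(\boldsymbol r'-\boldsymbol z)}2-g_n(\boldsymbol r').$$

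By (3.17), the right-hand side is at least $\frac12\boldsymbol z^{\mathsf T}\nabla^2g_n(\boldsymbol r')\boldsymbol z-C\varepsilon^2$. Since $\|\boldsymbol r'-\boldsymbol r\|_\infty\le1$ and $|\tau-n|\le3$, (3.17) and (3.18) show that the entries of $\nabla^2g_n(\boldsymbol r')$ and $H$ differ by at most $C\varepsilon^2$. The derivative in $\sigma$ is thus at least $q-C\varepsilon^2$. Integrating over $[\tau',\tau]$ and using (3.19), we obtain

$$g_{\tau'}(\boldsymbol r')\le g_\tau(\boldsymbol r)+C\varepsilon^2\mu.$$

Suppose that the clock was at least 2 before each of the first $t$ trials. Then $\sum_{s\le t}\mu_s\le T/2$. Summing the last inequality and applying (3.16), we get for every $i$

$$\sum_{s\le t}(\rho_s-a_{s,i})\le u_T(\mathbf 0)+C/\varepsilon+C\varepsilon^2T\le u_T(\mathbf 0)+CK^{1/3}.\tag{3.20}$$

Some expert loses at most $K$, so $\sum_{s\le t}\rho_s\le K+C\sqrt K$. Therefore

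$$2\sum_{s\le t}\mu_s\le2(1+N\varepsilon)(K+C\sqrt K)\le T-2$$

for large $K$. By induction the clock never falls below 2, and (3.20) holds for all $t$. □

*Proof of Theorem 3.3:* We have already shown that $V_{\rm bin}\le V_Y$. Lemmas 3.11 and 3.12 and (3.15) show that both quantities equal $u_{\lfloor2K\rfloor}(\mathbf 0)+O(K^{1/3})$. This proves (3.4). Since $u_n(\mathbf 0)=\Omega(\sqrt n)$, it also shows that their ratio tends to 1 as $K\to\infty$ for each fixed $N\ge2$, uniformly in $Y$.

Given $\delta$, Lemma 3.10 provides an $N_0$ such that (3.3) holds for $N\ge N_0$ and all $K$. For the finitely many remaining $N$, it holds once $K\ge K_0$, for some $K_0$. Take $n_0=N_0+K_0$. □

## IV. Other Losses and Unbounded Spaces

### A. Powers of the Distance

The distance is the highest power for which the achievable bounds are independent of the space.

*Theorem 4.1:* Let $f(s)=s^\alpha$.

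1) Let $0<\alpha\le1$. In every convex space of diameter 1, the bound $\mathrm{Loss}(A,S)\le b\,\mathrm{Loss}(\mathcal E_i,S)+c\ln N$ is achievable if and only if
$$1+e^{-b/c}\le2\exp(-2^{-\alpha}/c).\tag{4.1}$$
Such a $c$ exists if and only if $b>2^{1-\alpha}$.
2) Let $\alpha>1$. The least $c$ for which regret $c\ln N$ is achievable in all convex spaces of diameter 1 is $\alpha/(\alpha-1)$. This is more than twice the least such $c$ for binary outcomes and predictions in $[0,1]$.

*Proof:* 1) Condition (4.1) is (3.1) for $\phi(s)=bs^\alpha$ at $s=1$. It implies (3.1) for all $s$, because for $\theta=s^\alpha\le1$ concavity gives $\frac12(1+e^{-b\theta/c})\le(\frac12(1+e^{-b/c}))^\theta$. The last claim follows on writing (4.1) as $c\ln\cosh(b/(2c))\le b/2-2^{-\alpha}$.

2) Let $g(s)=\exp(-s^\alpha/c)$. For $s>0$ we have $g''(s)\le0$ if and only if $c\ge\alpha s^\alpha/(\alpha-1)$. For $c=\alpha/(\alpha-1)$, then, $g$ is concave and decreasing on $[0,1]$. A mean $\hat y$ for the weights $\boldsymbol v$ satisfies $g(d(y,\hat y))\ge\sum_iv_ig(d(y,x_i))$. Using $g$ as the update factor, we obtain regret $c\ln N$ as in the proof of Theorem 3.1. This is the averaging argument of Kivinen and Warmuth [11].

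For the lower bound, let $Y$ be the set of distributions on $M$ letters under total variation distance, and let $y^1,\dots,y^M$ be its vertices. Then $d(y^k,x)=1-x_k$, so every prediction is at distance at least $s=1-1/M$ from some vertex. Let $x^j$ give probability $1/M-\varepsilon$ to each letter other than $j$. If regret $c\ln N$ is achievable, Lemma 3.9 gives

$$\tfrac1M\,g(s-(M-1)\varepsilon)+\tfrac{M-1}M\,g(s+\varepsilon)\le g(s).$$

Letting $\varepsilon\to0$ shows that $g''(s)\le0$. Thus $c\ge(1-1/M)^\alpha\alpha/(\alpha-1)$, and we let $M\to\infty$.

For binary outcomes, [9, Theorem 3.1] gives the optimal constant as the supremum of $L_0'L_1'(L_1'-L_0')/(L_0'L_1''-L_1'L_0'')$ over $(0,1)$, where $L_0(z)=z^\alpha$ and $L_1(z)=(1-z)^\alpha$. This equals

$$\frac\alpha{\alpha-1}\max_{0\le z\le1}z(1-z)\big(z^{\alpha-1}+(1-z)^{\alpha-1}\big)<\frac\alpha{2(\alpha-1)}.\qquad\square$$

For the squared distance, the optimal constant is $1/2$ on the interval [9]. The case $M=3$ shows that it is at least $8/9$ for a triangle in a normed plane, and its supremum over all convex spaces is 2.

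The hypothesis on $f$ in Theorem 3.1 cannot be weakened to concavity.

*Example 4.2:* Take ten vertices $x^1,\dots,x^5,y^1,\dots,y^5$, and join $x^j$ to $y^k$ by an edge of length $1/3$ whenever $j\ne k$. Let $Y$ be the set of distributions on the vertices, with the earth mover's distance for the shortest-path metric. The average distance to the five points $y^k$ is $7/15$ from each $x^j$ and $8/15$ from each $y^j$. Every prediction is therefore at distance at least $7/15$ from some $y^k$.

Let $f(s)=\min\{s,7/15\}$, and for large $c$ define $\phi$ by equality in (3.1). Apply Lemma 3.9 with $s_0=1$, $s_1=1/3$, and $\gamma=7/15$. Up to $O(c^{-2})$, the left-hand side of (3.11) is $1-34/(75c)$ and the right-hand side is $1-35/(75c)$. Hence $(c,\phi)$ is not achievable for large $c$. The same conclusion holds for smooth, strictly increasing concave functions sufficiently close to $f$. □

### B. Spaces of Unbounded Diameter

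Lemma 3.6 does not involve the diameter. Combined with ordinary exponential weights, it bounds the regret in terms of the learner's own errors, however far apart the experts are.

*Theorem 4.3:* Consider the distance loss in any convex space, and let $\eta>0$. There is an algorithm $A$ such that, for all $S$ and $i$,

$$\mathrm{Loss}(A,S)\le\mathrm{Loss}(\mathcal E_i,S)+\frac{\ln N}\eta+\frac\eta2\sum_td(y_t,\hat y_t)^2.$$

*Proof:* Predict as in Algorithm 3.7 with $F(s)=1-e^{-2\eta s}$, and update by $w_{t+1,i}=w_{t,i}e^{-\eta d(y_t,x_{t,i})}$. With $s_t=d(y_t,\hat y_t)$, (2.1) and (3.8) give

$$\frac{W_{t+1}}{W_t}\le\frac{1+e^{-2\eta s_t}}2=e^{-\eta s_t}\cosh(\eta s_t)\le e^{-\eta s_t+\eta^2s_t^2/2}.$$

Multiply over $t$ and use $W_{\ell+1}\ge w_{\ell+1,i}$. □

## V. Further Work

Theorem 3.1 is exact, whereas Theorem 3.3 is asymptotic. We have not determined whether $V_Y(N,K)$ is exactly the same for all convex spaces of diameter 1, and we do not expect the error term in (3.4) to be sharp. Exact equality does fail if the number of trials is fixed instead of $K$. With one trial and three experts, three outcomes under total variation distance force regret $2/3$, while $V_{\rm abs}(3,1)=1/2$.

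Our tuned bounds assume that $K$ or $Q$ is known in advance. It would be useful to know whether the cost of not knowing them is also independent of the space.

Finally, Example 4.2 leaves open the exact class of functions $f$ for which Theorem 3.1 holds. For $\alpha>1$, the optimal coefficient of $\ln N$ is a nontrivial invariant of the space. A natural next step is to compute it for the squared norm on convex subsets of $L^p$.

## Appendix

*Lemma A.1:* For $c>c_0$ and $0\le s\le1$,

$$\phi_c(s)\le s+\frac{s^2}{4(c-c_0s)}.$$

*Proof:* Both sides vanish at $s=0$, so we compare derivatives. Put $u=s/(2c)$ and $w=u/\ln2=c_0s/c<1$. Then

$$\phi_c'(s)-1=\frac{e^u-1}{2-e^u},\qquad\frac{d}{ds}\,\frac{s^2}{4(c-c_0s)}=\frac u{1-w}\Big(1+\frac w{2(1-w)}\Big)\ge\frac{u(1+w/2)}{1-w}.$$

By convexity, $e^u=2^w\le1+w$, so $2-e^u\ge1-w$. The function $(e^u-1-u)/u^2$ is increasing. Its value at $u=\ln2$ is at most $1/(2\ln2)$, because $\ln2\ge2/3$. Hence $e^u-1\le u(1+w/2)$, and the claim follows. □

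## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," in *Proc. 27th Conf. Learning Theory*, 2014.

[2] J. Abernethy, M. K. Warmuth, and J. Yellin, "Optimal strategies from random walks," in *Proc. 21st Conf. Learning Theory*, 2008.

[3] S. Brânzei and Y. Peres, "Online learning with an almost perfect expert," *Proc. Nat. Acad. Sci. USA*, vol. 116, 2019; arXiv:1807.11169.

[4] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth, "How to use expert advice," *J. Assoc. Comput. Mach.*, vol. 44, pp. 427–485, 1997.

[5] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, vol. 66, pp. 321–352, 2007.

[6] S. Doss, "Sur la moyenne d'un élément aléatoire dans un espace distancié," *Bull. Sci. Math.*, vol. 73, pp. 48–72, 1949.

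[7] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran, "Optimal prediction using expert advice and randomized Littlestone dimension," in *Proc. 36th Conf. Learning Theory*, 2023; arXiv:2302.13849.

[8] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, vol. 55, pp. 119–139, 1997.

[9] D. Haussler, J. Kivinen, and M. K. Warmuth, "Sequential prediction of individual sequences under general loss functions," *IEEE Trans. Inform. Theory*, vol. 44, pp. 1906–1925, 1998.

[10] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, pp. 291–307, 2005.

[11] J. Kivinen and M. K. Warmuth, "Averaging expert predictions," in *Proc. 4th European Conf. Computational Learning Theory*, 1999, pp. 153–167.

[12] V. A. Kobzar, R. V. Kohn, and Z. Wang, "New potential-based bounds for prediction with expert advice," in *Proc. 33rd Conf. Learning Theory*, 2020.

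[13] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inform. Comput.*, vol. 108, pp. 212–261, 1994.

[14] Q. Paris, "The exponentially weighted average forecaster in geodesic spaces of non-positive curvature," arXiv:2002.00852, 2020.

[15] Q. Paris, "Online learning with exponential weights in metric spaces," arXiv:2103.14389, 2021.

[16] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," in *Proc. 26th Conf. Learning Theory*, 2013.

[17] C. Schötz, "Transformed Fréchet means for robust estimation in Hadamard spaces," arXiv:2511.06933, 2025.

[18] K.-T. Sturm, "Probability measures on metric spaces of nonpositive curvature," *Contemp. Math.*, vol. 338, pp. 357–390, 2003.

[19] V. Vovk, "Aggregating strategies," in *Proc. 3rd Annu. Workshop on Computational Learning Theory*, 1990, pp. 371–383.

[20] V. Vovk, "A game of prediction with expert advice," *J. Comput. Syst. Sci.*, vol. 56, pp. 153–173, 1998.

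[21] E. Weiszfeld, "Sur le point pour lequel la somme des distances de $n$ points donnés est minimum," *Tôhoku Math. J.*, vol. 43, pp. 355–386, 1937.

[22] A. A. Serov and A. M. Zubkov, "A full proof of universal inequalities for the distribution function of the binomial law," arXiv:1207.3838, 2012.
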